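# The Exact Small-Loss Price of Destabilizing a Compact Family of Linear Replay-Type Attacks with One Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazraei, Kebriaei and Salmasi expose a replay attack on an LQG loop with a filter that keeps the true loop stable and makes the attacked loop unstable. We ask what one such filter must cost when the attacker may also correct the recording with a linear time-invariant model taken from a compact family. Suppose that each model is stabilized by the LQG controller and lies outside a prescribed ball of tolerated model errors. Then one time-invariant filter of arbitrarily small loss destabilizes the whole family and keeps the whole ball stable. We determine the least loss per unit of instability exactly, in the limit of small required instability. For plants with one input and one output, this price is given by a Hele-Shaw flow. We also find the worst price among families whose normalized model error is at least $a$ at a common frequency other than $0$ and $\pi$. For small tolerance it is of order $mp/a^2$ with $m$ inputs and $p$ outputs. When $m=p=1$ it equals $2e/a^2$, against $2/a^2$ for one known attack of peak error $a$.

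## I. INTRODUCTION

A networked controller sees its plant only through data that an adversary may replace. In a replay attack the replacement is an earlier recording. Mo and Sinopoli [2] showed that the usual residual test misses this attack when the LQG controller is itself stable, and they added a random watermark to the input. Later work treats stationary watermarks [3], sequential tests [4], generalized replay [5] and randomly delayed feedback [6]. A stronger attacker imitates the response of the plant with a model [7].

Khazraei, Kebriaei and Salmasi [1] take another route. They feed the residual back through a stable filter, chosen so that the residual diverges under replay. The filter is designed by a non-convex program, solved numerically for pure replay of all sensors.

Detection by instability appeared earlier in fault diagnosis. Stoustrup and Niemann [8] temporarily modify the controller so that a faulty loop becomes unstable. In [9], a band-pass Youla parameter keeps the effect on the nominal loop small. The description of a plant change by a "signature" is due to Niemann [10]. Unstable controllers are used for confidentiality in [11], and the trade between power and unstable poles in a single loop is familiar from feedback communication [12]. We know of no work that determines the cost of destabilizing many plants with one controller.

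That is the question of this paper. It matters because a filter tuned to pure replay can be fooled by a very poor model. In Section V, the optimal filter for the problem of [1] leaves the loop stable when the attacker's gain is 17 times too large. Our contributions, all for linear time-invariant attacks and detectors, are the following.

1. We reduce the program of [1] to minimizing an explicit expression, and show that filters of order two suffice (Proposition 4).
2. For any compact family of stealthy attacks outside the tolerance ball, we find the exact small-loss price of destabilizing all of them (Theorem 1). The lower bound covers filters of every order.
3. For one input and one output, we identify this price with a free boundary problem (Theorem 2). We solve it for two attacks of equal magnitude and zero tolerance (Corollary 1).
4. We find the exact worst-case price over families with a given lower bound on the model error at one frequency (Theorem 3).

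The proofs borrow Poletsky's theorem on analytic discs [13] and the obstacle description of Hele-Shaw flow [14], [15].

## II. PRELIMINARIES

### A. System Model

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The noises are independent, white and Gaussian, with covariances $Q$ and $R\succ0$.

### B. Controller Structure

The cost $J$ is the steady-state mean of $x^TWx+u^TUu$, where $W\succeq0$ and $U\succ0$. We assume that the control and filter Riccati equations have stabilizing solutions $P$ and $\Sigma_e$. Put
$$S=B^TPB+U,\quad K=-S^{-1}B^TPA,\quad H=C\Sigma_eC^T+R,\quad L=\Sigma_eC^TH^{-1}.$$
With the residual $r(t)=y(t)-C\hat x(t|t-1)$, the controller is
$$\hat x(t)=\hat x(t|t-1)+Lr(t),\qquad \hat x(t+1|t)=A\hat x(t)+Bu(t),\qquad u(t)=K\hat x(t)+\xi(t).$$
Here $\xi$ is the detector signal, and $\xi=0$ gives the optimal cost $J^*$. Without attack, $r$ is white with law $\mathcal N(0,H)$ and does not depend on $\xi$. An alarm is raised when $r^TH^{-1}r$ exceeds a fixed threshold.

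**Notation.** The variable $z$ is the unit *delay*, so a stable function has no poles in $|z|\le1$. Points $\omega$ of the unit circle $\mathbb T$ are called frequencies, and $\int_{\mathbb T}$ denotes the mean over $\mathbb T$. For matrices, $\|\cdot\|$ is the spectral norm, $|\cdot|$ the Frobenius norm and $\rho$ the spectral radius. We write $\|F\|_2^2=\int_{\mathbb T}|F|^2$ and $\|F\|_\infty=\max_{\mathbb T}\|F\|$. The superscript $a$ marks a signal under attack, and $\tau$ marks a signal delayed by $\tau$ steps.

## III. PROBLEM FORMULATION

### A. Attack Model

During $0\le t<\tau$ the attacker disrupts the plant and sends the controller
$$y^a(t)=y^\tau(t)+C_cx_c(t),\qquad x_c(t+1)=A_cx_c(t)+B_c\big(u^a(t)-u^\tau(t)\big).$$
The *counterfeit plant* $(A_c,B_c,C_c)$, of any order, corrects the recording for the change of input. Pure replay is the case with no correction.

Let $\chi=(\hat x^a(t|t-1)-\hat x^\tau(t|t-1),\ x_c)$ and $\Gamma=(A+BK)(I-LC)$. Subtracting the recorded controller equations from the attacked ones gives
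$$\chi(t+1)=\Gamma_c\chi(t)+B_e(\xi^a-\xi^\tau),\qquad r^a-r^\tau=C_e\chi,$$
where
$$\Gamma_c=\begin{bmatrix}\Gamma&(A+BK)LC_c\\ B_cK(I-LC)&A_c+B_cKLC_c\end{bmatrix},\quad B_e=\begin{bmatrix}B\\B_c\end{bmatrix},\quad C_e=\begin{bmatrix}-C&C_c\end{bmatrix}.$$
We consider *stealthy* attacks, meaning that $\Gamma_c$ is Schur. For these, $r^a-r^\tau\to0$ when $\xi=0$. The *signature* of the attack is
$$E(z)=H^{-1/2}C_e\,z(I-z\Gamma_c)^{-1}B_eS^{-1/2}.$$
It measures the attacker's model error: it is the normalized dual Youla parameter of the counterfeit. By that parametrization, every real, stable, rational $p\times m$ function with $E(0)=0$ is a signature [10], [16].

**Remark 1.** An attacker who replays only some sensors, or blends recorded and live data, sends $y^a=(I-\Pi)y^\tau+\Pi y$ for a matrix $\Pi$. This is the counterfeit $(A,B,\Pi C)$ with extra forcing terms. Forcing does not move poles, so Theorems 1–3 cover these attacks whenever $\Gamma_c$ is Schur.

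## IV. ATTACK DETECTOR SIGNAL DYNAMICS

We use the detector of [1], with $\tilde A$ Schur, but allow any order:
$$\zeta(t+1)=\tilde A\zeta(t)+\tilde M\big(y(t)-C\hat x(t)\big),\qquad \xi(t)=\tilde K\zeta(t).$$
Since $y-C\hat x=RH^{-1}r$, the transfer function from $H^{-1/2}r$ to $S^{1/2}\xi$ is
$$F(z)=S^{1/2}\tilde K\,z(I-z\tilde A)^{-1}\tilde MRH^{-1/2}.$$
Thus a detector is any real, stable, rational $m\times p$ function with $F(0)=0$. Under attack, $\sigma=(\chi,\ \zeta^a-\zeta^\tau)$ obeys
$$\sigma(t+1)=\Delta\sigma(t),\qquad \Delta=\begin{bmatrix}\Gamma_c&B_e\tilde K\\ \tilde MRH^{-1}C_e&\tilde A\end{bmatrix}.$$
The matrix $\Delta$ is the closed-loop matrix of the controller with the counterfeit plant.

For complex matrix functions $E,F$ that are holomorphic near the closed disc, with $F(0)=0$, define the *instability*
$$h(E,F)=\int_{\mathbb T}\log|\det(I-EF)|.$$
A constant $E$ is allowed in this definition.

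**Proposition 1.** *The function $h$ is continuous under uniform convergence on the closed disc, and*
$$0\le h(E,F)\le\tfrac12\|E\|_\infty^2\|F\|_2^2. \tag{1}$$
*For a signature and a detector, $h(E,F)=\sum_i\log^+|\lambda_i(\Delta)|$.*

*Proof.* By Jensen's formula, $h$ is the sum of $\log(1/|z_i|)$ over the zeros of $\det(I-EF)$ in the open disc. This sum is nonnegative, and it is lower semicontinuous by Hurwitz's theorem. The integral is upper semicontinuous by Fatou's lemma.

For the upper bound, apply
$$\log|1-\lambda|\le-\operatorname{Re}\lambda+|\lambda|^2/2 \tag{2}$$
to the eigenvalues of $EF$. Then use $\int_{\mathbb T}\operatorname{tr}EF=0$ and Schur's inequality $\sum_i|\lambda_i(X)|^2\le|X|^2$. The last claim follows from the Schur complement identity
$$\det(I-z\Delta)=\det(I-z\Gamma_c)\det(I-z\tilde A)\det(I-EF).\qquad\blacksquare$$

### A. Detection of the Attack

The instability controls the probability of a missed detection.

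**Proposition 2.** *Let $h=h(E,F)>0$, and let $d$ be the size of $\Delta$. Suppose that the component $\sigma_u(0)$ of $\sigma(0)$ belonging to the eigenvalues of modulus greater than one has a bounded density. For $t+d\le\tau$, the probability of no alarm at times $t,\dots,t+d-1$ is $O((1+t)^de^{-ht})$.*

*Proof.* Let $(\chi_0,\zeta_0)$ be an eigenvector of $\Delta$ with $|\lambda|>1$ and $C_e\chi_0=0$. Then $\tilde A\zeta_0=\lambda\zeta_0$, so $\zeta_0=0$. Next $\Gamma_c\chi_0=\lambda\chi_0$, so $\chi_0=0$, a contradiction. The unstable modes are therefore observable, and $\sigma_u(t)$ is a fixed linear function of $r^a-r^\tau$ at the $d$ given times.

The Gaussian vectors $r^\tau$ exceed $1+t$ in norm with probability $O(e^{-ht})$. If they do not, and there is no alarm, then $|\sigma_u(t)|=O(1+t)$. On the unstable subspace, $\Delta$ expands volume by $e^h$. Hence $\sigma_u(0)$ lies in a fixed set of volume $O((1+t)^de^{-ht})$. ∎

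### B. Performance Loss

**Proposition 3.** *Without attack, the loss is $J-J^*=\|F\|_2^2$.*

*Proof.* Completing squares gives $J=\operatorname{tr}(PQ)+\mathbb E|S^{1/2}(u-Kx)|^2$. Here $u-Kx=\xi-K(x-\hat x)$, and the filtering error is centered and independent of past residuals. Therefore $J-J^*=\mathbb E|S^{1/2}\xi|^2=\|F\|_2^2$. ∎

For a single attack, the design problem is now an interpolation problem.

**Proposition 4.** *Let $E\ne0$ and $\delta>1$. The infimum of the loss subject to $\rho(\Delta)\ge\delta$ is*
$$\inf\ \frac{2|\operatorname{Re}\mathbf u|^2}{\alpha+\beta}+\frac{2|\operatorname{Im}\mathbf u|^2}{\alpha-\beta},\qquad \alpha=\frac{|z|^2|\mathbf v|^2}{1-|z|^2},\quad \beta=\frac{z^2\mathbf v^T\mathbf v}{1-z^2}.$$
*The infimum is over $|z|=1/\delta$ and $\mathbf u\in\mathbb C^m$ such that $\mathbf v=E(z)\mathbf u\neq0$ and $\beta\ge0$. We read $0/0$ as $0$ and any other division by zero as $\infty$. Detectors of order two suffice.*

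*Proof.* Scaling $\tilde K$ towards zero lowers the loss and moves $\rho(\Delta)$ continuously to a value below one. So we may assume $\rho(\Delta)=\delta$. Then $F(z)E(z)\mathbf u=\mathbf u$ for some $|z|=1/\delta$ and $\mathbf u\ne0$. Conversely, this equation implies $\rho(\Delta)\ge\delta$.

Rotate the phase of $\mathbf u$ so that $\beta\ge0$. In terms of the real Taylor coefficients $F_k$, the equation is $\sum_{k\ge1}F_kz^k\mathbf v=\mathbf u$. The real and imaginary parts of the sequence $(z^k\mathbf v)_{k\ge1}$ are orthogonal, with squared norms $(\alpha\pm\beta)/2$. The solution of least norm is therefore
$$F_k=\frac{2\operatorname{Re}\mathbf u\,\operatorname{Re}(z^k\mathbf v)^T}{\alpha+\beta}+\frac{2\operatorname{Im}\mathbf u\,\operatorname{Im}(z^k\mathbf v)^T}{\alpha-\beta}.$$
It has the stated loss, and is realized by a $2\times2$ matrix $\tilde A$ with eigenvalues $z,\bar z$. ∎

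This $\tilde A$ is invertible and can be padded to any larger order. Hence for $n\ge2$, Proposition 4 gives the value of the program in [1], up to the constant $J^*$. With one input, only the angle of $z$ has to be searched.

### C. Optimization Problem

A detector should not destabilize the true plant because of a small modelling error. Fix a *tolerance* $\ell\ge0$, and call $F$ *admissible* if $\ell\|F\|_\infty<1$. By the small gain theorem, the loop is then stable for every plant with $\|E\|_\infty\le\ell$.

An *attack family* is a nonempty set $\mathcal E$ of signatures, compact for $\|\cdot\|_\infty$, whose members all satisfy $\|E\|_\infty>\ell$. The last condition is necessary for destabilization. We study
$$\mathcal L(\gamma)=\inf\{\|F\|_2^2:\ F\text{ admissible},\ h(E,F)\ge\gamma\text{ for all }E\in\mathcal E\}.$$

The answer involves the attacks only through their values at one frequency at a time. A *probe* is a complex $m\times p$ function $f$, holomorphic near the closed disc, with $f(0)=0$ and $\ell\|f\|_\infty<1$. A finite positive measure $\mu$ on $\mathcal E$ is *subcritical at* $\omega\in\mathbb T$ if
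$$\int h(E(\omega),f)\,d\mu(E)\le\|f\|_2^2\quad\text{for every probe }f. \tag{3}$$
Note that $E(\omega)$ is a constant matrix in (3). The *price* of the family is
$$c(\mathcal E)=\sup\{\mu(\mathcal E):\ \mu\text{ is subcritical at every }\omega\}.$$

**Theorem 1.** *For every attack family, $0<c(\mathcal E)<\infty$ and*
$$\lim_{\gamma\downarrow0}\mathcal L(\gamma)/\gamma=c(\mathcal E).$$
*Moreover, for each $c'>c(\mathcal E)$ there are an order $\nu$ and a constant $c_0>0$ with the following property. For all small $\gamma$, some admissible detector of order at most $\nu$ and loss at most $c'\gamma$ gives $h\ge\gamma$ and $\log\rho(\Delta)\ge c_0\gamma$ for every attack in $\mathcal E$.*

To prove the lower bound we freeze $E$ at a frequency. The singularity of the logarithm makes this delicate, and the next lemma deals with it. For a complex $p\times p$ matrix $X$, let
$$G(X)=\log|\det(I-X)|+\operatorname{Re}\operatorname{tr}(X+X^2/2).$$
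This is the log-modulus of the classical regularized determinant. Along a holomorphic function vanishing at $0$ the added terms have mean zero, so $h(E,F)=\int_{\mathbb T}G(EF)$.

For $0<\theta<1/4$, let $\mathcal C_\theta$ be the circle with center $b_0=1-2\theta$ and radius $\theta$. Its points satisfy $|b|\le1-\theta$. Let $G_\theta(X)$ be the mean of $G(bX)$ over $b\in\mathcal C_\theta$.

**Lemma 1.** *For each $\kappa\in(0,1)$ there are $\theta$ and $C_\kappa$ such that, for all $X,Y$,*
$$G(X)\le(1-\kappa)G_\theta(Y)+3\kappa(|X|^2+|Y|^2)+C_\kappa\min(|X-Y|^2,|X-Y|^3).$$

*Proof.* The functions $G$ and $G_\theta$ are the sums, over the eigenvalues, of
$$g(\lambda)=\log|1-\lambda|+\operatorname{Re}(\lambda+\lambda^2/2),$$
$$g_\theta(\lambda)=\log\max(|1-b_0\lambda|,\theta|\lambda|)+\operatorname{Re}(b_0\lambda+b_0^2\lambda^2/2).$$
By (2), $g\le|\lambda|^2$. We first show that, for small $\theta$,
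$$g-(1-\kappa)g_\theta=\kappa g+(1-\kappa)(g-g_\theta)\le2\kappa|\lambda|^2. \tag{4}$$
We have $|1-\lambda|\le3\max(|1-b_0\lambda|,\theta|\lambda|)$. So on $|\lambda|\le2$, the difference $g-g_\theta$ is bounded above by an absolute constant. Since $g\to-\infty$ at $1$, (4) holds on a neighborhood of $1$ that depends only on $\kappa$.

Outside this neighborhood, $|1-\lambda|/|\lambda|$ is bounded below. For small $\theta$ we then have $g_\theta(\lambda)=g(b_0\lambda)$, and
$$\frac{d}{db}g(b\lambda)=-\operatorname{Re}\frac{b^2\lambda^3}{1-b\lambda}=O(|\lambda|^2)\quad\text{uniformly for }b_0\le b\le1.$$
Thus $g-g_\theta=O(\theta|\lambda|^2)$ there, which proves (4). Fix such a $\theta$. Schur's inequality gives
$$G(X)\le(1-\kappa)G_\theta(X)+2\kappa|X|^2.$$

The function $G_\theta$ is continuous, is $O(|X|^3)$ near zero, and is a quadratic form plus $O(|X|)$ at infinity. Put $M=\max(|X|,|Y|)$. Use these three facts for moderate, small and large $M$, respectively. They give $M_0,M_1>0$ such that
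$$|G_\theta(X)-G_\theta(Y)|\le\kappa M^2\quad\text{if }M\le M_0\text{ or }|X-Y|\le M_1M.$$
In the remaining case, $|X-Y|>M_1M>M_1M_0$. The difference is then $O(M^2)=O(\min(|X-Y|^2,|X-Y|^3))$. ∎

*Proof of Theorem 1.*

**Step 1: the price is positive and finite.** By (1), a point mass $2/\|E\|_\infty^2$ at any $E\in\mathcal E$ is subcritical everywhere.

Given $E_0\in\mathcal E$, choose $\omega$ with $\|E_0(\omega)\|>\ell$. There is a rank-one matrix $q$ with $\ell\|q\|<1$ and $\operatorname{tr}E_0(\omega)q>1$. For the probe $f(z)=zq$, the value $h(E(\omega),f)$ is bounded away from zero for $E$ near $E_0$. So (3) bounds the mass of a neighborhood of $E_0$. Finitely many such neighborhoods cover $\mathcal E$.

**Step 2: lower bound.** Let $\mu$ be subcritical everywhere, and let $F$ be admissible with loss $\epsilon$. Fix $\kappa$, take $\theta$ and $C_\kappa$ from Lemma 1, and fix $\alpha\in(0,1)$. By Cauchy–Schwarz,
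$$|F(\alpha\omega)|^2\le\epsilon/(1-\alpha^2)\qquad(\omega\in\mathbb T).$$
Assume $\epsilon$ is so small that this forces $\ell|F(\alpha\omega)|\le\theta$. Then for each $b\in\mathcal C_\theta$ and $\omega\in\mathbb T$,
$$f(z)=b\left[F\Big(\frac{z+\alpha\omega}{1+\alpha\bar\omega z}\Big)-F(\alpha\omega)\right]$$
is a probe, because $\ell\|f\|_\infty\le(1-\theta)(1+\theta)<1$.

The Möbius map carries the uniform measure on $\mathbb T$ to the one with density $\mathcal P(z,\omega)=(1-\alpha^2)/|z-\alpha\omega|^2$. This kernel has mean one in each variable. Write $\langle\cdot\rangle$ for the mean over $(z,\omega)\in\mathbb T^2$ with weight $\mathcal P$, and put
$$X=E(z)F(z),\qquad Y=E(\omega)\big(F(z)-F(\alpha\omega)\big).$$
Apply (3) to these probes and average over $b$ and $\omega$. The result is
$$\int\langle G_\theta(Y)\rangle\,d\mu\le\langle|F(z)-F(\alpha\omega)|^2\rangle\le\epsilon.$$
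The second inequality holds because $F(\alpha\omega)$ is the $\mathcal P$-mean of $F(z)$.

Let $D=\max_{\mathcal E}\|E\|_\infty$. Then $\langle G(X)\rangle=h(E,F)$, and both $\langle|X|^2\rangle$ and $\langle|Y|^2\rangle$ are at most $D^2\epsilon$. Also,
$$\min(|X-Y|^2,|X-Y|^3)\le8\|E(z)-E(\omega)\|^2|F(z)|^2+8D^3|F(\alpha\omega)|^3.$$
Let $e_\alpha$ be the supremum, over $E$ and $z$, of the mean over $\omega$ of $\mathcal P\,\|E(z)-E(\omega)\|^2$. A compact family is equicontinuous, so $e_\alpha\to0$ as $\alpha\to1$. Lemma 1 now gives
$$\int h(E,F)\,d\mu\le\epsilon+\mu(\mathcal E)\left[6\kappa D^2\epsilon+8C_\kappa e_\alpha\epsilon+8C_\kappa D^3\Big(\frac{\epsilon}{1-\alpha^2}\Big)^{3/2}\right].$$
Choose $\kappa$ small, then $\alpha$ near one, and then let $\epsilon\to0$. This shows $\int h\,d\mu\le(1+o(1))\epsilon$, uniformly over admissible detectors. A feasible detector has $\int h\,d\mu\ge\gamma\mu(\mathcal E)$. Hence $\liminf\mathcal L(\gamma)/\gamma\ge c(\mathcal E)$.

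**Step 3: from probes to resonators.** A *resonator* is a strictly proper complex rational $m\times p$ function $\varphi(s)$, with poles in $\operatorname{Re}s<0$ and $\ell\sup_{\operatorname{Re}s\ge0}\|\varphi\|<1$. Its cost is
$$\mathcal I(\varphi)=\frac1{2\pi}\int_{\mathbb R}|\varphi(jy)|^2dy.$$
Let $N(X,\varphi)$ be the sum of the real parts of the zeros of $\det(I-X\varphi(s))$ in $\operatorname{Re}s>0$. These zeros are the right half-plane eigenvalues of a matrix affine in $X$, so $N$ is continuous in $X$. Replacing $\varphi(s)$ by $\varphi(s/b)$, with $b>0$, multiplies both $\mathcal I$ and $N$ by $b$. If $\varphi=O(s^{-2})$, Bode's integral formula states that
$$N(X,\varphi)=\frac1{2\pi}\int_{\mathbb R}\log|\det(I-X\varphi(jy))|\,dy.$$

Suppose that $\mu$ violates (3) at $\omega$. By Proposition 1, some polynomial probe $f$ violates it. Let $\beta_k$ be the stable Butterworth filter with $|\beta_k(jy)|^2=1/(1+y^{2k})$, where $k\ge2$. For $\psi\in\mathbb T$, the function $\varphi_\psi(s)=f(\psi\beta_k(s))$ is a resonator. With $f_y(z)=f(|\beta_k(jy)|z)$, averaging over $\psi$ gives
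$$\int_{\mathbb T}N(X,\varphi_\psi)=\frac1{2\pi}\int_{\mathbb R}h(X,f_y)\,dy,\qquad \int_{\mathbb T}\mathcal I(\varphi_\psi)=\frac1{2\pi}\int_{\mathbb R}\|f_y\|_2^2\,dy.$$
As $k\to\infty$, $|\beta_k(jy)|$ tends to the indicator of $[-1,1]$ almost everywhere. By (1), both integrands are $O(\min(1,y^{-4}))$, uniformly for bounded $X$. So the two means tend to $h(X,f)/\pi$ and $\|f\|_2^2/\pi$. Consequently some resonator satisfies
$$\int N(E(\omega),\varphi)\,d\mu>\mathcal I(\varphi). \tag{5}$$

**Step 4: finitely many resonators serve all attacks.** Fix $c'>c(\mathcal E)$. Let $\mathcal K$ be the convex hull of the continuous functions
$$E\mapsto c'N(E(\omega),\varphi)-1,\qquad \omega\in\mathbb T,\quad \mathcal I(\varphi)=1.$$
Suppose $\mathcal K$ contains no strictly positive function. Separate it from the open cone of such functions by the Hahn–Banach theorem. This yields a probability measure $\mu_0$ against which every member of $\mathcal K$ has integral at most zero. But $c'\mu_0$ is not subcritical everywhere, so (5) gives a contradiction.

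Take a strictly positive member of $\mathcal K$ and absorb its convex weights by rescaling $s$. We obtain finitely many pairs $(\omega_i,\varphi_i)$ with
$$\sum_i\mathcal I(\varphi_i)=1,\qquad N_0:=\min_{E\in\mathcal E}\sum_iN(E(\omega_i),\varphi_i)>1/c'.$$
After a small perturbation, the points $\omega_i$ and $\bar\omega_i$ are all distinct.

**Step 5: the detector.** For $\varepsilon>0$ put
$$\Phi_i(z)=\frac z{\omega_i}\,\varphi_i\Big(\frac{1-z/\omega_i}{\varepsilon}\Big),\qquad F_\varepsilon(z)=\sum_i\Big[\Phi_i(z)+\overline{\Phi_i(\bar z)}\Big].$$
The argument of $\varphi_i$ has nonnegative real part on the closed disc. Hence $F_\varepsilon$ is a detector, and its order is bounded independently of $\varepsilon$. Each term is $O(\varepsilon)$ outside any fixed neighborhood of its center $\omega_i$ or $\bar\omega_i$. So $F_\varepsilon$ is admissible for small $\varepsilon$.

Substitute $z=\omega_ie^{-j\varepsilon y}$ and use $|\varphi_i(s)|=O(1/(1+|s|))$. Dominated convergence gives $\|\Phi_i\|_2^2=\varepsilon\mathcal I(\varphi_i)+o(\varepsilon)$. The cross terms are $O(\varepsilon^{3/2})$ by Cauchy–Schwarz. Thus
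$$\|F_\varepsilon\|_2^2=2\varepsilon+o(\varepsilon).$$

Let $\varepsilon_k\to0$ and $E_k\to E$ in $\mathcal E$. Substituting $z=\omega_i(1-\varepsilon_ks)$, we get
$$\det(I-E_k(z)F_{\varepsilon_k}(z))\to\det(I-E(\omega_i)\varphi_i(s))$$
locally uniformly in $\operatorname{Re}s>0$. By Hurwitz's theorem, each zero $s$ of the limit produces a zero $z$ near $\omega_i$ with $\log(1/|z|)=\varepsilon_k(\operatorname{Re}s+o(1))$, counted with multiplicity. The conjugate of $z$ is also a zero. Since $\mathcal E$ is compact,
$$\liminf_{\varepsilon\to0}\inf_{\mathcal E}\frac{h(E,F_\varepsilon)}{2\varepsilon}\ge N_0,\qquad \liminf_{\varepsilon\to0}\inf_{\mathcal E}\frac{\log\rho(\Delta)}{\varepsilon}>0.$$
Taking $2\varepsilon=c''\gamma$ with $1/N_0<c''<c'$ completes the proof. ∎

**Remark 2.** The criterion of [1] is $\rho(\Delta)\ge\delta$. Since $h\ge\log\rho(\Delta)$, Theorem 1 shows that meeting it for a whole family costs $\Theta(\delta-1)$ as $\delta\downarrow1$. For that criterion we obtain the order only, not the constant.

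### D. Plants with One Input and One Output

Let $m=p=1$. On the domain $\mathbb D_\ell=\{q\in\mathbb C:\ell|q|<1\}$ consider the obstacle
$$\phi(q)=|q|^2-\int\log|1-E(\omega)q|\,d\mu(E).$$
The *wet set* $\Omega_\omega(\mu)$ consists of the points at which no subharmonic function $V\le\phi$ on $\mathbb D_\ell$ equals $\phi$.

This is the obstacle formulation of Hele-Shaw flow [14], [15]. Fluid of area $\frac\pi2\,d\mu(E)$ is injected at the point $1/E(\omega)$ and spreads in the plane. When $\ell>0$, it is absorbed on the circle $|q|=1/\ell$.

**Theorem 2.** *For $m=p=1$, a measure $\mu$ is subcritical at $\omega$ if and only if $0\notin\Omega_\omega(\mu)$. Thus $\frac\pi2c(\mathcal E)$ is the supremum of the total areas that can be divided among the attacks so that the origin stays dry at every frequency.*

*Proof.* Condition (3) says that $\int_{\mathbb T}\phi\circ f\ge0$ for every probe. If $V\le\phi$ is subharmonic and $V(0)=\phi(0)=0$, then $\int_{\mathbb T}\phi\circ f\ge\int_{\mathbb T}V\circ f\ge0$.

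Conversely, assume (3). Let $\phi_\theta(q)$ be the mean of $\phi(bq)$ over $b\in\mathcal C_\theta$. This function is continuous, and $\phi_\theta\to\phi$ in $L^1_{\rm loc}$ as $\theta\to0$. Define
$$V_\theta(q)=\inf\int_{\mathbb T}\phi_\theta\circ f,$$
over all $f$ holomorphic near the closed disc, with values in $\mathbb D_\ell$ and $f(0)=q$. Poletsky's theorem [13] states that this envelope of an upper semicontinuous function on a domain is subharmonic or identically $-\infty$. Constant maps give $V_\theta\le\phi_\theta$. If $f$ is a probe then so is $bf$, and hence $V_\theta(0)=0$.

By the sub-mean inequality, the $V_\theta$ are locally uniformly bounded above. A sequence of such subharmonic functions either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $V$ that dominates its pointwise upper limit [17, Theorem 4.1.9]. The first case is excluded by $V_\theta(0)=0$. So $V(0)\ge0$, and $V\le\phi$ almost everywhere. Both functions are pointwise limits of their means over shrinking discs. Therefore $V\le\phi$ everywhere, and $V(0)=0$. ∎

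**Corollary 1.** *Let $m=p=1$, $\ell=0$ and $\mathcal E=\{E_1,E_2\}$, with $|E_1|=|E_2|$ on $\mathbb T$. If $\vartheta(\omega)$ is their phase difference, then*
$$c(\mathcal E)=\min_{\omega:\,E_1(\omega)\ne0}\frac{3-\cos\vartheta(\omega)}{|E_1(\omega)|^2}.$$

*Proof.* At each frequency the subcritical pairs of masses form a convex set. This set is symmetric, because a reflection fixing the origin exchanges the two sources. So equal masses are optimal.

Fix $\omega$ and rescale so that $|E_1(\omega)|=1$. The sources are at distance $d=|\sin(\vartheta/2)|$ from their midpoint. The origin is on their perpendicular bisector, at distance $\sqrt{1-d^2}$ from the midpoint. If the total mass is $4\varrho^2$, each source alone fills a disc of radius $\varrho$.

Spreading each mass uniformly over its disc lowers $\phi$ only inside the discs and makes it superharmonic there. By the maximum principle, the subharmonic minorants do not change. So the wet set is the "smash sum" of the two discs, as defined in [15]. For $\varrho\le d$ it is their union, which misses the origin. For $\varrho>d$ it is bounded by the oval
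$$(x^2+y^2)^2=2\varrho^2(x^2+y^2)+2d^2(x^2-y^2),$$
in coordinates with the sources at $(\pm d,0)$ [15, eq. (11)]. It then meets the bisector in $y^2<2\varrho^2-2d^2$. Hence the origin is dry exactly when $4\varrho^2\le2+2d^2=3-\cos\vartheta$. ∎

### E. The Price of Not Knowing the Attack

We return to general $m$ and $p$. As a benchmark, a single attack with $\|E\|_\infty=a>2\ell$ has price
$$c(\{E\})=2/a^2. \tag{6}$$
Step 1 gives the lower bound. For the upper bound, choose $\omega$ and unit vectors with $E(\omega)\mathbf u=a\mathbf v$. The resonator $2\mathbf u\mathbf v^*/(a(1+s))$ has $N=1$ and $\mathcal I=2/a^2$. Step 5 applies to it, after a small shift of $\omega$ if $\omega$ is real.

Now let $\mathbf u\in\mathbb C^m$ and $\mathbf v\in\mathbb C^p$ be independent, uniformly distributed unit vectors. For $a>\ell$, define $c^*$ by
$$\frac1{c^*}=\sup\left\{\frac{\mathbb E\log^+|a\,\mathbf u^*q\,\mathbf v|}{|q|^2}:\ q\in\mathbb C^{m\times p},\ q\ne0,\ \ell\|q\|<1\right\}.$$

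**Theorem 3.** *Fix $a>\ell$ and a non-real $\omega_0\in\mathbb T$. The supremum of $c(\mathcal E)$, over attack families whose members all satisfy $\|E(\omega_0)\|\ge a$, equals $c^*$. If $m=p=1$, then*
$$c^*=\begin{cases}2e/a^2,&\ell\le a/\sqrt e,\\[2pt] 1/\big(\ell^2\log(a/\ell)\big),&a/\sqrt e<\ell<a.\end{cases}$$
*For any $m,p$ with $e\ell^2\max(m,p)<a^2$,*
$$2e\,mp\le a^2c^*\le2e^2\,mp.$$

*Proof.* **Upper bound.** Fix $q$ with $\ell\|q\|<1$. Take the random probe $f(z)=zU_1qU_2$, where $U_1,U_2$ are independent Haar unitary matrices. Then
$$\Psi(X)=\mathbb E\,h(X,f)=\mathbb E\log|\det(I-XU_1qU_2)|$$
depends only on the singular values of $X$. For diagonal $X$, it is subharmonic and radial in each diagonal entry. It is therefore nondecreasing in each singular value. Lowering these values to $(a,0,\dots,0)$ gives
$$\Psi(E(\omega_0))\ge\mathbb E\log^+|a\,\mathbf u^*q\,\mathbf v|.$$
Averaging (3) at $\omega_0$ now yields $\mu(\mathcal E)\,\mathbb E\log^+|a\,\mathbf u^*q\,\mathbf v|\le|q|^2$. Hence $c(\mathcal E)\le c^*$.

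**Lower bound.** Let $\pi_k(z)=z\big((1+z/\omega_0)/2\big)^k$. Since $\omega_0\ne\bar\omega_0$,
$$\epsilon_k:=\max_{z\in\mathbb T}\min(|\pi_k(z)|,|\pi_k(\bar z)|)\to0.$$
Let $\mathcal E_k$ consist of the real polynomials
$$E_{\mathbf u,\mathbf v}(z)=\frac a{1-\epsilon_k}\Big[\pi_k(z)\mathbf v\mathbf u^*+\overline{\pi_k(\bar z)\mathbf v\mathbf u^*}\Big],\qquad|\mathbf u|=|\mathbf v|=1.$$
This family is compact, and its members satisfy $\|E(\omega_0)\|\ge a$.

Fix an admissible $F$ and a point $z\in\mathbb T$. Up to a uniform error $O(\epsilon_k)$, the value $E_{\mathbf u,\mathbf v}(z)$ equals $a\beta\,\mathbf v\mathbf u^*$ or its complex conjugate, with $|\beta|\le1$. Both $\beta$ and the choice depend only on $z$ and $k$. Conjugation preserves the law of $(\mathbf u,\mathbf v)$, so it suffices to treat the first case.

The matrix $Y=a\beta\,\mathbf v\mathbf u^*F(z)$ has rank at most one. Its trace $a\beta\,\mathbf u^*F(z)\mathbf v$ has a rotation-invariant law. Hence, for $|b|\le1$,
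$$\mathbb E\,G(bY)=\mathbb E\log^+|ab\beta\,\mathbf u^*F(z)\mathbf v|\le|F(z)|^2/c^*.$$
The same bound holds for $\mathbb E\,G_\theta(Y)$. Apply Lemma 1 with $X=E_{\mathbf u,\mathbf v}(z)F(z)$ and integrate over $z$:
$$\min_{\mathcal E_k}h(E,F)\le\mathbb E\,h(E_{\mathbf u,\mathbf v},F)\le\big(1/c^*+O(\kappa)+C_\kappa O(\epsilon_k^2)\big)\|F\|_2^2.$$
The implied constants do not depend on $F$, $k$ or $\kappa$. Let $k\to\infty$ and then $\kappa\to0$. Theorem 1 gives $\liminf_kc(\mathcal E_k)\ge c^*$.

**Evaluation.** For $m=p=1$, we maximize $\log(a|q|)/|q|^2$ subject to $\ell|q|<1$. The unconstrained maximum is at $|q|=\sqrt e/a$, which gives both cases.

In general, $\log^+x\le x^2/(2e)$ and $\mathbb E|\mathbf u^*q\mathbf v|^2=|q|^2/(mp)$. Thus $a^2c^*\ge2e\,mp$.

Finally, put $d=\max(m,p)$, and let all singular values of $q$ equal $\sqrt{ed}/a$. Then $\ell\|q\|<1$ and $|q|^2=e\,mp/a^2$. The variable $|a\,\mathbf u^*q\mathbf v|^2/(ed)$ is distributed as the squared modulus of one coordinate of a uniform unit vector in $\mathbb C^d$. It is at least $1/d$ with probability $(1-1/d)^{d-1}\ge1/e$. On that event the logarithm is at least $1/2$. Hence $1/c^*\ge a^2/(2e^2mp)$. ∎

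**Remark 3.** Let $m=p=1$ and $\ell<a/2$. By (6), the worst family in Theorem 3 costs $e$ times as much as one known attack of peak error $a$, in the sense of the supremum. This factor does not grow with the number or the order of the counterfeit plants. The detector itself, and how small $\gamma$ must be, do depend on the family.

## V. EXAMPLE

Take $A=0$, $B=C=1$ and $W=U=Q=R=1/2$. Then $K=\Gamma=0$ and $S=H=1$. The plant is a unit delay, and a counterfeit delay with gain $k$ has signature $E=(k-1)z$. Pure replay is $k=0$.

For pure replay, the expression in Proposition 4 is at least $|\mathbf u|^2/\alpha=\delta^2(\delta^2-1)$. This loss is attained by
$$F(z)=-\frac{(\delta^2-1)z}{1-z/\delta}.$$
Against gain $k$, this detector gives the characteristic polynomial
$$\lambda^2-\lambda/\delta+(k-1)(\delta^2-1).$$
At $\delta=1.03$, the value used in [1], the polynomial is stable for all $0.53\le k\le17.4$. So the detector that is optimal for pure replay destabilizes none of these counterfeits.

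For this plant, the results above give the following prices.

| Attack family | Tolerance | Price | Source |
|---|---|---|---|
| Pure replay, $E=-z$ | $\ell<1/2$ | $2$ | (6) |
| Replay or an added echo, $E\in\{-z,z^2\}$ | $\ell=0$ | $2$ | Corollary 1 |
| Replay or a doubled gain, $E=\pm z$ | $\ell=0$ | $4$ | Corollary 1 |
| Any compact family with $\lvert E(j)\rvert\ge1$ | $\ell\le0.6$ | at most $2e\approx5.44$ | Theorem 3 |

The echo adds nothing to the price, because its signature agrees with that of replay at $\omega=-1$. The doubled gain is in opposite phase at every frequency, so the price doubles. The bound in the last row cannot be lowered.

## REFERENCES

[1] A. Khazraei, H. Kebriaei and F. R. Salmasi, "An optimal linear dynamic detection method for replay attack in cyber-physical systems," arXiv:1908.00090, 2019.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," Allerton Conference, 2009.

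[3] Y. Mo, S. Weerakkody and B. Sinopoli, "Physical authentication of control systems," IEEE Control Systems 35(1), 2015.

[4] A. Naha, A. Teixeira, A. Ahlén and S. Dey, "Sequential detection of replay attacks," arXiv:2012.10748.

[5] M. Porter, P. Hespanhol, A. Aswani, M. Johnson-Roberson and R. Vasudevan, "Detecting generalized replay attacks via time-varying dynamic watermarking," arXiv:1909.08111.

[6] C. Somarakis, R. Goyal, E. Noorani and S. Rane, "Delay-induced watermarking for detection of replay attacks in linear systems," arXiv:2404.00850.

[7] R. S. Smith, "Covert misappropriation of networked control systems," IEEE Control Systems 35(1), 2015.

[8] J. Stoustrup and H. Niemann, "Active fault diagnosis by temporary destabilization," IFAC SAFEPROCESS, 2006; and "Active fault diagnosis by controller modification," International Journal of Systems Science 41(8), 2010.

[9] H. Niemann, J. Stoustrup and N. K. Poulsen, "Controller modification applied for active fault detection," American Control Conference, 2014.

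[10] H. Niemann, "A setup for active fault diagnosis," IEEE Transactions on Automatic Control 51, 2006.

[11] D. Umsonst and H. Sandberg, "On the confidentiality of controller states under sensor attacks," arXiv:2001.02714.

[12] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," IEEE Transactions on Automatic Control 49(9), 2004.

[13] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," Proceedings of Symposia in Pure Mathematics 52, Part 1, 1991.

[14] M. Sakai, *Quadrature Domains*, Lecture Notes in Mathematics 934, Springer, 1982.

[15] L. Levine and Y. Peres, "Scaling limits for internal aggregation models with multiple sources," arXiv:0712.3378.

[16] T.-T. Tay, I. Mareels and J. B. Moore, *High Performance Control*, Birkhäuser, 1998.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
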